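\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A_N}
\newcommand{\cB}{\mathcal B}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Diffusion Dynamics on the Coexistence Polytope\\ through Successive Extinctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Species competing in a random environment can coexist for a long time even when they outnumber the environmental states. We study this transient coexistence in a Moran model with $N$ individuals, any finite number of species, and an i.i.d.\ environment with finitely many states. The stable equilibria of the mean dynamics form a polytope. Suppose the initial frequencies converge to a point of this polytope, or to a point with positive coordinates. We prove that, on the time scale of $N^2$ replacements, the population converges to an explicit diffusion which descends through the faces of the polytope to a vertex. The convergence holds jointly with all extinction times, and it includes faces at which the linear attraction to the polytope vanishes. Under a fitness trade-off and a genericity condition, and for initial frequencies bounded away from zero, the law of the surviving community is approximated with error $O(1/N)$. For the three-species game of Popovic and Peuckert we obtain closed formulas, and the same error bound for every non-constant environment.
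\end{abstract}

\tableofcontents

\section{Introduction}

In a deterministic evolutionary game, trade-offs between environments can produce a continuum of equilibria. The mean dynamics then allows more species to coexist than there are niches, as in the resource competition model of Posfai, Taillefumier and Wingreen \cite{PTW}. In a finite population, demographic noise moves the community along this continuum and removes species from it. One would like to know when these extinctions happen and which species remain.

The standard tool is the theorem of Katzenberger \cite{Ka} on processes forced onto a manifold by a large drift; see Parsons and Rogers \cite{PR} for a constructive account. Reductions of this kind have been made for gene duplication \cite{DP}, for quasi-neutral competition on a manifold of codimension one \cite{Pa}, for logistic branching populations \cite{DK} and for seed banks \cite{EM26}. The drift they produce can reverse the direction of selection \cite{CRMT}. Adeosun and Pfaffelhuber \cite{AP} recently gave a martingale problem version, in which the slow variable converges in path space and the full process converges in measure.

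The work closest to ours is that of Popovic and Peuckert \cite{PP}, who consider two specialists and one generalist in an environment with two states. Their main result (Proposition 2 of the arXiv version) states that the population stays within $N^{-\delta}$, $\delta<1/2$, of a line of equilibria, and converges to a diffusion on that line up to the first extinction. They evaluate extinction probabilities and mean times by numerical integration.

Two difficulties arise in going further. First, convergence of paths does not imply convergence of extinction times, since a species with $o(N)$ individuals is invisible in the limit. Second, Katzenberger's theorem applies on compact sets where the attraction to the manifold is linearly stable, and this stability can be lost exactly where an extinction takes place. This already happens in \cite{PP}: in the symmetric environment the transversal eigenvalue vanishes at the state where the generalist fixes. With more species, such degenerate faces can be nested inside one another.

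Here we treat any finite number of species and environmental states, and any non-negative fitness matrix without zero rows or columns. The initial frequencies may converge to any point with positive coordinates or to any stable equilibrium. Our main result, Proposition \ref{p:main}, gives an explicit diffusion limit through the whole sequence of extinctions, together with convergence of the extinction times and a tube of width $O(\sqrt{\log N/N})$. It needs no non-degeneracy assumption. Proposition \ref{p:excl} is a competitive exclusion bound, uniform in $N$ and in the initial state. Proposition \ref{p:rate} gives an error bound $O(1/N)$ for the law of the surviving community in generic trade-off models started away from the boundary. We end with exact formulas for a generalist matched to the environment and for the game of \cite{PP}.

\section{Stochastic Evolutionary Game Model}

\subsection{Individual based model with many species and environments}

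There are $n$ species and $k$ environmental states, with probabilities $q_1,\dots,q_k>0$. Species $i$ has fitness $w_{ei}\ge0$ in state $e$. The matrix $W=(w_{ei})$ has columns $w_i$, and has no zero row or column. At each event a state is drawn independently, a parent is chosen with probability proportional to fitness, and its offspring replaces a uniformly chosen individual. If nobody has positive fitness in the drawn state, nothing happens. This is a Moran version of Levene's model \cite{Le}.

We let events occur at rate $N^2$, which is the long time scale of \cite{PP}. The vector of frequencies $X^N_t$ lies in the simplex $\Sigma$ and has generator
\[
\cA f(x)=N^2\sum_{i,j}x_ig_i(x)x_j\Big[f\Big(x+\frac{\mathbf e_i-\mathbf e_j}N\Big)-f(x)\Big],\qquad
g_i(x)=\sum_{e:\,u_e>0}\frac{q_ew_{ei}}{u_e},
\]
where $u=Wx$. When $u>0$ we have $\sum_ix_ig_i=1$. On compact subsets of this region, for $f$ of class $C^3$,
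\begin{equation}\label{taylor}
\cA f=N\,b\cdot\nabla f+\cB f+O(1/N),
\end{equation}
where
\[
b_i=x_i(g_i-1),\qquad \cB=\tfrac12\sum_{i,j}x_ig_ix_j(\partial_i-\partial_j)^2 .
\]

The vector $g$ is the gradient of the concave function $\sum_eq_e\log (Wx)_e$. Let $\Gamma$ be the set of its maximisers on $\Sigma$. By strict concavity of the logarithm, $Wx$ is constant and positive on $\Gamma$. Multiplying a row of $W$ by a positive constant does not change the process, so we normalise $W$ to have
\[
\Gamma=\{x\in\Sigma: Wx=q\}.
\]
We call $\Gamma$ the \emph{coexistence polytope}. On $\Gamma$ the function $g_i$ equals $\gamma_i=\sum_ew_{ei}$. Optimality gives $\gamma_i\le1$, with equality if species $i$ is present at some point of $\Gamma$. We call species $i$ \emph{balanced} if $\gamma_i=1$, and \emph{inferior} otherwise. A point of $\Gamma$ is a vertex exactly when the columns in its support are linearly independent.

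Write $\sqrt q=(\sqrt{q_e})_e$ and
\[
a_i=(w_{ei}/\sqrt{q_e})_e,\qquad \xi(x)=\sum_ix_ia_i-\sqrt q,\qquad G(x)=\sum_ix_ia_ia_i^t .
\]
Thus $\Gamma=\{\xi=0\}$, and $a_i\cdot\sqrt q=1$ for balanced $i$. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

\subsection{Short time competitive dynamics}

Let $V_y(x)=\sum_iy_i\log(y_i/x_i)$ be the relative entropy. If $x\in\Gamma$, or more generally if the support of $x$ contains that of a point of $\Gamma$, let $\Phi(x)$ be the unique minimiser of $y\mapsto V_y(x)$ over $\Gamma$.

\begin{prop}\label{p:ode}
Let $x\in\Sigma$ have positive coordinates. The solution of $\dot{\bar x}=b(\bar x)$ started at $x$ converges to $\Phi(x)$. If $X^N_0\to x$, there are times $t_N\to0$ such that $X^N_{t_N}\to\Phi(x)$ in probability.
\end{prop}

This is a combination of Kurtz's law of large numbers \cite{Ku} with a classical entropy argument, found in discrete time in \cite{CT}. We include it to identify the starting point of the diffusion.

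\subsection{Long time coexistence and successive extinctions}

For $z\in\Gamma$, with $G^+$ the Moore--Penrose inverse, put
\begin{equation}\label{coef}
K_{ij}=a_i\cdot G(z)^+a_j,\qquad A_{ij}=z_i\delta_{ij}-z_iz_jK_{ij},\qquad \beta_i=-\sum_jA_{ij}K_{jj},
\end{equation}
and
\[
L=\sum_{i,j}A_{ij}\partial_i\partial_j+\beta\cdot\nabla .
\]
The points of $\Gamma$ with a given support $S$ form the relative interior of a face. On it the coefficients are smooth, and $A$ is positive semidefinite with range the tangent space $\{v\in\mathbb R^S:Wv=0\}$. There we also have $\beta=-A\nabla\log\det G$, with the determinant taken on the span of $\{a_i:i\in S\}$. The coefficients are bounded on all of $\Gamma$, by \eqref{stewart} below. They can be discontinuous at faces where the rank of $G$ drops.

Define a continuous process $Z$ as follows. Run the diffusion with generator $L$ in the relative interior of the current face. If it leaves every compact subset in finite time, it has a limit in a smaller face, because its coefficients are bounded. Restart it from that limit. Vertices are absorbing.

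Let $\tau^N_i$ and $\tau_i$, with values in $[0,\infty]$, be the times at which the $i$th coordinates of $X^N$ and $Z$ first vanish. Let $\tau^N_*$ and $\tau_*$ be the first times at which the columns of the surviving species are linearly independent. At time $\tau^N_*$ at most $\operatorname{rank}W\le k$ species remain, and $\tau_*$ is the time at which $Z$ reaches a vertex.

\begin{prop}\label{p:main}
Let $X_0^N\to x$, where either $x$ has positive coordinates or $x\in\Gamma$. Start $Z$ at $\Phi(x)$. Then $\tau_*<\infty$ almost surely, and the processes can be constructed on one probability space so that the following hold.
\begin{enumerate}
\item[(a)] For every $t_0>0$ and every sequence $T_N\to\infty$ with $\log T_N=o(N)$,
\[
\sup_{t_0\le t\le T_N}|X^N_t-Z_t|\to0\quad\text{in probability}.
\]
If $x\in\Gamma$, one may take $t_0=0$.
\item[(b)] For every $i$, $\tau_i^N\to\tau_i$ in probability in $[0,\infty]$. Moreover $\tau^N_*\to\tau_*$ in $L^p$ for every $p<\infty$. If the columns of $W$ are linearly dependent, the first extinction time $\min_i\tau^N_i$ also converges in every such $L^p$.
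\item[(c)] For every $t_0>0$ and $p>0$ there is $C$ such that
\[
\PP\Big(\sup_{t_0\le t\le N^p}\dist(X^N_t,\Gamma)\le C\sqrt{\log N/N}\Big)\to1 .
\]
\end{enumerate}
\end{prop}

In particular, with probability tending to one, the species alive at time $T_N$ are exactly those present at the vertex $Z_{\tau_*}$.

Inside a face the proof follows the method of \cite{Ka}. The new ingredients are two estimates that remain valid at degenerate faces. Lemma \ref{l:tube} confines the process near $\Gamma$ without any lower bound on the rate of attraction. Lemma \ref{l:abs} shows that species which vanish in the limit also die out promptly in the finite population. The convergence of moments rests on the next result.

\begin{prop}\label{p:excl}
There are $c,C>0$, depending only on $W$ and $q$, such that
\[
\PP_x(\tau^N_*>t)\le Ce^{-ct}
\]
for all $N$, all initial states $x$ and all $t\ge0$.
\end{prop}

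\subsection{Probabilities of survival and fixation, and expected times}

Call the model \emph{generic} if all species are balanced and $q$ is not in the span of fewer than $r=\operatorname{rank}W$ columns. For instance, fix a matrix whose columns sum to one, which expresses a trade-off between environments. Then every positive $q$ in the convex hull of the columns gives a generic model, apart from those in finitely many proper subspaces of their span.

\begin{prop}\label{p:rate}
Suppose the model is generic and let $\varepsilon>0$. There is $C$ such that, for all $N$, all states $x$ with $\min_ix_i\ge\varepsilon$, and all sets $B$ of species,
\[
\Big|\PP_x\big(\operatorname{supp}X^N_{\tau^N_*}=B\big)-\PP_{\Phi(x)}\big(\operatorname{supp}Z_{\tau_*}=B\big)\Big|\le \frac CN .
\]
\end{prop}

Degenerate faces are covered by Proposition \ref{p:main}, and some of them lead to exact formulas.

\begin{prop}\label{p:gen}
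Suppose the columns of $W$ sum to one, $w_n=q$, and $q$ is not in the span of fewer than $r=\operatorname{rank}W$ of the other columns. Let $X_0^N\to x$ with positive coordinates, and put $m^*=\Phi_n(x)$. Until it hits $0$ or $1$, the last coordinate of $Z$ solves
\[
dm_t=(r-1)m_t\,dt+\sqrt{2m_t(1-m_t)}\,dB_t,\qquad m_0=m^*,
\]
for a Brownian motion $B$. The probability that species $n$ fixes converges to
\[
1-(1-m^*)^r .
\]
\end{prop}

So a rare generalist matched to the environment fixes about $r$ times as often as a neutral type of frequency $m^*$, whatever the number of its competitors.

The game of \cite{PP} has $w_1=(1,0)$, $w_2=(0,1)$, $w_3=(\frac12,\frac12)$ and environment law $(q,1-q)$, where $q\in(0,1)$ now denotes a number. Write $m=x_3$, $\varrho=4q(1-q)$ and $\bar m=2\min(q,1-q)$. Then
\[
\Gamma=\{(q-\tfrac m2,\,1-q-\tfrac m2,\,m):0\le m\le\bar m\}.
\]
The segment ends at $m=\bar m$. This agrees with the end point $m=1$ used in \cite{PP} only when $q=\frac12$; otherwise one specialist dies out at $\bar m$ and the other survives. The third coordinate of $\Phi(x)$, computed in \cite{PP}, is
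\[
m^*=\frac{\varrho}{1+\sqrt{1-\varrho+4\varrho x_1x_2/m^2}} .
\]

\begin{prop}\label{p:three}
In the three-species game, $Z$ has generator
\begin{equation}\label{L3}
Lf=\frac{m(2q-m)(2-2q-m)}{\varrho-m}\Big(f''+\frac{f'}{\varrho-m}\Big),\qquad 0<m<\bar m .
\end{equation}
Put $p_q(m)=1-\dfrac{m(2\varrho-m)}{\bar m(2\varrho-\bar m)}$, so that $p_{1/2}(m)=(1-m)^2$.
\begin{enumerate}
\item[(a)] For every $q\in(0,1)$ and $\varepsilon>0$, uniformly over states with $\min_ix_i\ge\varepsilon$,
\[
\PP_x(\text{the generalist dies out first})=p_q(m^*)+O(1/N).
\]
\item[(b)] If $q=\frac12$ and $X^N_0\to x$ with positive coordinates, the mean time to the first extinction converges to
\[
\tfrac12\big[m^*(1-m^*)-m^*(2-m^*)\log m^*-(1-m^*)^2\log(1-m^*)\big].
\]
\item[(c)] Let $a_*\approx0.691$ be the zero in $(0,1)$ of
\[
I(a)=a\log(1+a)+(1-a)\log(1-a).
\]
If $X^N_0\to x$ with positive coordinates, the probability that the generalist ultimately fixes converges to $1-p_q(m^*)$ when $|2q-1|<a_*$, and to $0$ when $|2q-1|>a_*$.
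\end{enumerate}
\end{prop}

\section{Discussion}

The model passes through three phases. Selection first carries the population to the entropy projection of its initial state on $\Gamma$. Demographic noise then removes species over $O(N^2)$ events, until the remaining fitness vectors are linearly independent. With probability tending to one, the resulting community persists beyond every time scale that is subexponential in $N$. The drift $-A\nabla\log\det G$ in the second phase is produced entirely by noise. It points towards communities whose fitness vectors have a smaller spread, which explains the advantage of a generalist.

Some questions remain. The rate $O(1/N)$ is proved for generic models and for the three-species game, but not for every degenerate model, and we give no matching lower bound. We do not treat initial states far from $\Gamma$ in which an invading species has only $o(N)$ individuals, except in Proposition \ref{p:excl}. The ultimate winner among several survivors is determined here only for three species with $|2q-1|\ne a_*$.

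\section{Appendix: Proofs of Propositions}

\subsection{Preliminaries and proof of Proposition \ref{p:ode}}

We use two facts from linear algebra. Hoffman's bound \cite{Ho} says that the distance to a non-empty polyhedron is at most a constant times the violation of its defining constraints. Hence
\begin{equation}\label{hoffman}
c|\xi(x)|\le\dist(x,\Gamma)\le C|\xi(x)|,\qquad x\in\Sigma .
\end{equation}
The theorem of Stewart and Todd \cite{St,To} says that, for fixed vectors $v_1,\dots,v_l$ spanning a Euclidean space,
\begin{equation}\label{stewart}
\sup_{p_1,\dots,p_l>0}\ \max_i\ \Big|p_i\Big(\sum_jp_jv_jv_j^t\Big)^{-1}v_i\Big|<\infty .
\end{equation}
Applied on each face of $\Gamma$, it bounds $z_iK_{ij}$ for $i,j$ in the support. It therefore bounds $A$ and $\beta$.

Near $\Gamma$, expanding $q_e/u_e$ gives
\begin{equation}\label{glin}
g_i=\gamma_i-a_i\cdot\xi+O(|\xi|^2).
\end{equation}
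For $y\in\Gamma$ and $u>0$ we have $b\cdot\nabla V_y=-\chi$, where
\begin{equation}\label{chi}
\chi=\sum_iy_ig_i-1=\sum_e\frac{(q_e-u_e)^2}{u_e}+1-\sum_eu_e\ge c|\xi|^2 .
\end{equation}
The inequality uses $\sum_eu_e=\sum_i\gamma_ix_i\le1$. Note that $\chi$ does not depend on $y$.

\begin{proof}[Proof of Proposition \ref{p:ode}]
Since $b_i\ge-x_i$, the solution has positive coordinates at all times. By \eqref{chi}, $\int_0^\infty\chi(\bar x_t)\,dt<\infty$, so $\bar x_t$ has a limit point $y^*\in\Gamma$. The function $V_{y^*}(\bar x_t)$ is non-increasing and tends to zero along a subsequence. Hence $\bar x_t\to y^*$.

For $y\in\Gamma$, the difference $V_y(\bar x_t)-V_{y^*}(\bar x_t)$ is constant in $t$. Letting $t\to\infty$ shows that it is non-negative, so $y^*=\Phi(x)$. By \cite{Ku}, $X^N_{t/N}\to\bar x_t$ in probability for each fixed $t$. A diagonal choice gives $t_N$.
\end{proof}

\subsection{Confinement and absorption at degenerate faces}

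\begin{lemma}\label{l:tube}
There is $R_0>0$ with the following property. If no inferior species is present in $x$, and $2|\xi(x)|\le R\le R_0$, then for all $T$,
\[
\PP_x\Big(\sup_{t\le T}|\xi(X^N_t)|>R\Big)\le C(1+N^2T)e^{-cNR^2}.
\]
\end{lemma}

The function $|\xi|^2$ is not a suitable Lyapunov function. Abundant species create noise, while the restoring force in the direction of $\xi$ may come only from rare ones. We instead use a hierarchy of projections, similar in spirit to the separating surfaces constructed for toric differential inclusions in \cite{Cr}.

\begin{proof}
Consider the finitely many subspaces $E=\{a_i:i\in J\}^\perp$ of $\mathbb R^k$, where $J$ is any set of species, possibly empty. Let $P_E$ be the orthogonal projection on $E$. For a small $\theta>0$ put $\eta=\theta^{k+1}$ and
\[
\psi_E=(1+\theta^{k+1-\operatorname{codim}E})|P_E\xi|^2,\qquad \psi=\max_E\psi_E .
\]
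Then $|\xi|^2\le\psi\le2|\xi|^2$. We claim that, for $\theta$ small enough,
\begin{equation}\label{good}
\psi_E\ge(1-\eta)\psi,\ \ P_Ea_i\ne0\quad\Longrightarrow\quad(a_i\cdot P_E\xi)(a_i\cdot\xi)\ge c|\xi|^2 .
\end{equation}
Take $|\xi|=1$ and let $\epsilon=\theta^{k+1-\operatorname{codim}E}$, so that $\eta\le\epsilon\le\theta^2$. From $\psi_E\ge1-\eta$ we get $|\xi-P_E\xi|^2\le2\epsilon$. The subspace $E'=E\cap a_i^\perp$ has weight $1+\epsilon/\theta$, and $\psi_E\ge(1-\eta)\psi_{E'}$. Therefore, for small $\theta$,
\[
\frac{(a_i\cdot P_E\xi)^2}{|P_Ea_i|^2}=|P_E\xi|^2-|P_{E'}\xi|^2
\ge(1-2\epsilon)\Big(1-\frac{1+\epsilon}{(1-\epsilon)(1+\epsilon/\theta)}\Big)\ge\frac{\epsilon}{2\theta}.
\]
On the other hand, $|a_i\cdot(\xi-P_E\xi)|\le|a_i|\sqrt{2\epsilon}$. Since there are finitely many pairs $(E,i)$, this is at most $\frac12|a_i\cdot P_E\xi|$ for small $\theta$. This proves \eqref{good}. Fix such a $\theta$.

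Let $s_E$ be the total frequency of the species with $P_Ea_i\ne0$. Only events involving these species change $\psi_E$. Near $\Gamma$ they occur at rate $O(N^2s_E)$, and each changes $\psi_E$ by $O((|\xi|+1/N)/N)$. Suppose $|\xi|\le R_0$, with $R_0$ small, and $\psi_E\ge(1-\eta)\psi$. By \eqref{glin} and \eqref{good},
\[
\cA\psi_E\le s_E\,(C-cN|\xi|^2).
\]
For small $\lambda>0$, the inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, gives
\[
\cA e^{\lambda N\psi_E}\le e^{\lambda N\psi_E}s_E\big[\lambda N(C-cN|\xi|^2)+C\lambda^2(N|\xi|+1)^2\big].
\]
We can fix $\lambda$ and $C_1$ so that the right side is non-positive when $N|\xi|^2\ge C_1$.

We may assume $NR^2\ge4C_1$, since otherwise the lemma is trivial. Stop the process when $\psi$ first exceeds $R^2$. Before then, each $E$ falls into one of two cases.
\begin{itemize}
\item If $\psi_E\ge(1-\eta)R^2$, then $\cA e^{\lambda N\psi_E}\le0$ by the above.
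\item If $\psi_E<(1-\eta)R^2$, then $\cA e^{\lambda N\psi_E}\le CN^2e^{\lambda N(1-\eta)R^2}$.
\end{itemize}
Initially $\psi\le R^2/2$. By Dynkin's formula, the mean of $\sum_Ee^{\lambda N\psi_E}$ for the stopped process at time $T$ is at most $C(1+N^2T)e^{\lambda N(1-\eta)R^2}$. If the process has been stopped, this sum exceeds $e^{\lambda NR^2}$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{l:abs}
Let $z\in\Gamma$ have support $S$, and let $X_0^N\to z$. There are stopping times $\zeta_N$ such that
\[
\zeta_N\to0\quad\text{and}\quad\sup_{t\le\zeta_N}|X^N_t-z|\to0\qquad\text{in probability},
\]
and such that, with probability tending to one, $X^N_{\zeta_N}$ has support $S$ and $|\xi(X^N_{\zeta_N})|\le CN^{-1/2}$.
\end{lemma}

\begin{proof}
We work in a small fixed ball around $z$, and constants may depend on $z$. Put $\kappa=1+\sqrt N|\xi|$. By \eqref{taylor} and \eqref{chi},
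\begin{equation}\label{AV}
\cA V_z\le C-c\kappa^2 .
\end{equation}

We use the following observation three times. Suppose $\Lambda\ge V_z$, $\Lambda(X_0^N)\to0$, and $\cA\Lambda\le-1$ in the ball until a stopping time $\zeta$. Let $\zeta'$ be the minimum of $\zeta$ and the exit time from a smaller ball around $z$. Then
\[
\EE\zeta'+\EE\Lambda(X^N_{\zeta'})\le\Lambda(X^N_0).
\]
Pinsker's inequality gives $V_z(x)\ge\frac12|x-z|^2$. Hence $\zeta\to0$ and $\sup_{t\le\zeta}|X^N_t-z|\to0$ in probability. The three steps below are joined by the strong Markov property.

\emph{Step 1: inferior species.} Their total frequency $s'$ satisfies $\cA s'\le-cNs'$, by \eqref{glin}. By concavity, $\cA\sqrt{s'}\le-cN\sqrt{s'}\le-c\sqrt N$ while $s'>0$. The observation applies with $\Lambda=V_z+\sqrt{s'}$. From now on no inferior species is present.

\emph{Step 2: balanced species outside $S$.} Let $J$ be the set of these species and $s=\sum_{i\in J}x_i$. Selection contributes a term of order $Ns|\xi|$ to the drift of $s$, which we remove with a corrector. Let $P$ be the orthogonal projection on the span of $\{a_j:j\in S\}$. This span contains $\sqrt q$, so
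\begin{equation}\label{perp}
(I-P)\xi=\sum_{i\in J}x_i(I-P)a_i .
\end{equation}
Set $\epsilon=N^{-1/2}$ and $Q(x)=(G(x)+\epsilon I)^{-1}$, and define
\[
\rho_i=\xi\cdot QPa_i,\qquad U=\sum_{i\in J}x_i(1-\rho_i).
\]
Apply \eqref{stewart} to the vectors $a_l$ together with an orthonormal basis carrying the weights $\epsilon$. With $\|Q\|\le1/\epsilon$, this gives
\[
|Qa_l|\le \frac C{x_l+\epsilon}.
\]
The vector $Pa_i$ is a fixed combination of the $a_j$, $j\in S$, and these $x_j$ are bounded below. Hence $|QPa_i|\le C$ and $|\rho_i|\le C|\xi|$. In a small ball it follows that $s/2\le U\le2s$.

Since $\partial_l\xi=a_l$ and $\partial_lQ=-Qa_la_l^tQ$,
\[
\partial_l\rho_i=(a_l\cdot QPa_i)(1-\xi\cdot Qa_l).
\]
On differentiating again, each term contains the factor $a_l\cdot Qa_j$. Therefore
\begin{equation}\label{drho}
|\partial_l\rho_i|\le C\Big(1+\frac{|\xi|}{x_l+\epsilon}\Big)\le C\kappa,\qquad
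|\partial_j\partial_l\rho_i|\le\frac{C\kappa}{\max(x_j,x_l)+\epsilon}.
\end{equation}
Along a single jump, $\kappa$ and $x_l+\epsilon$ change only by bounded factors. Events involving species $l$ occur at rate $O(N^2x_l)$. So the second order Taylor remainder in $\cA\rho_i$ is $O(\kappa)$. By \eqref{glin}, the bound $|x_lQa_l|\le C$ and the identity $GQ=I-\epsilon Q$, the first order term is
\[
N\sum_lx_l(g_l-1)\partial_l\rho_i=-N\xi\cdot GQPa_i+O(N|\xi|^2)=-N\xi\cdot Pa_i+O(\kappa^2).
\]
We also have
\[
\cA x_i=x_i\big(-Na_i\cdot\xi+O(\kappa^2)\big),\qquad \rho_i\,\cA x_i=O(x_i\kappa^2),
\]
and the covariation rate of $x_i$ and $\rho_i$ is $O(x_i\kappa)$. Summing over $J$ and using \eqref{perp},
\begin{equation}\label{AU}
\cA U=-N|(I-P)\xi|^2+O(s\kappa^2)\le Cs\kappa^2 .
\end{equation}

Next we bound the fluctuations of $U$ from below. Suppose $s>0$. Choose $i\in J$ with $x_i\ge s/n$, and fix $j\in S$. An individual of species $i$ is replaced by one of species $j$ at rate at least $cN^2s$. Along this jump, the first bound in \eqref{drho} gives
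\[
(\partial_j-\partial_i)U=-1+O(s+|\xi|+1/N).
\]
So the jump lowers $U$ by at least $1/(2N)$. The identity
\[
\sqrt{U'}-\sqrt U=\frac{U'-U}{2\sqrt U}-\frac{(\sqrt{U'}-\sqrt U)^2}{2\sqrt U}
\]
and \eqref{AU} now yield
\[
\cA\sqrt U\le C\sqrt s\,\kappa^2-\frac c{\sqrt s}.
\]
Together with \eqref{AV}, this shows that $\cA(V_z+\sqrt U)\le-1$ while $s>0$, provided the ball is small enough. The observation applies with $\Lambda=V_z+\sqrt U$.

\emph{Step 3.} By \eqref{AV}, the observation applies with $\Lambda=V_z$ until $\kappa$ falls below a large constant.
\end{proof}

\subsection{The diffusion inside a face}

\begin{lemma}\label{l:int}
Let $z\in\Gamma$ have support $S$ and not be a vertex. Let $X^N_0\to z$, with $X_0^N$ of support $S$, and start $Z$ at $z$. Let $\sigma^N_\epsilon$ and $\sigma_\epsilon$ be the first times at which a coordinate in $S$ of $X^N$, respectively $Z$, is at most $\epsilon$. For all but countably many small $\epsilon>0$,
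\[
(X^N_{\cdot\wedge\sigma^N_\epsilon},\sigma^N_\epsilon)\Rightarrow(Z_{\cdot\wedge\sigma_\epsilon},\sigma_\epsilon).
\]
\end{lemma}

\begin{proof}
All indices range over $S$. For $x$ of support $S$, the minimiser $\Phi(x)$ also has support $S$. The Lagrange conditions read
\begin{equation}\label{Phi}
\Phi_i(x)=x_ie^{a_i\cdot\nu(x)},\qquad\sum_i\Phi_i(x)a_i=\sqrt q,
\end{equation}
with $\nu(x)$ in the span of the $a_i$. By the implicit function theorem, these equations define a smooth map on $(0,\infty)^S$. It is homogeneous of degree zero, because $a_i\cdot\sqrt q=1$. Differentiating \eqref{Phi} gives
\begin{equation}\label{dPhi}
x_j\partial_j\Phi_i(x)=A_{ij}(\Phi(x)).
\end{equation}
Now $g_j-1=\sum_ew_{ej}(q_e/u_e-1)$ is a linear function of $a_j$, and $\sum_jA_{ij}a_j=0$. Hence $b\cdot\nabla\Phi=0$.

At a point $z$ of the face, $g_j=1$. By homogeneity, $\cB$ then acts on functions of $\Phi$ as $\sum_jz_j\partial_j^2$. Put $\Pi_{ij}=A_{ij}/z_j=\delta_{ij}-z_iK_{ij}$. From \eqref{coef},
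\[
\Pi^2=\Pi,\qquad \Pi A=A,\qquad \partial_lA_{ij}=\Pi_{il}\Pi_{jl}.
\]
Using \eqref{dPhi}, we get $\sum_jz_j\,\partial_j\Phi_i\,\partial_j\Phi_l=A_{il}$ and
\[
\sum_jz_j\partial_j^2\Phi_i=\sum_{j,l}\Pi_{il}\Pi_{jl}\Pi_{lj}-\sum_l\Pi_{il}
=\sum_l\Pi_{il}(\Pi_{ll}-1)=\beta_i .
\]
Thus
\begin{equation}\label{BL}
\cB(f\circ\Phi)=Lf\quad\text{on the face}.
\end{equation}

By Lemma \ref{l:tube}, $\xi(X^N)\to0$ uniformly on bounded time intervals, in probability. So $X^N-\Phi(X^N)\to0$ up to time $\sigma^N_{\epsilon'}$, for any fixed $\epsilon'>0$. By \eqref{taylor} and \eqref{BL}, up to that time $\Phi(X^N)$ has jumps $O(1/N)$, drift $\beta(\Phi(X^N))+o(1)$ and covariation rate $2A(\Phi(X^N))+o(1)$. The stopped processes are therefore tight, with continuous limits. Every limit solves the martingale problem for $L$ until it reaches any level larger than $\epsilon'$. This stopped problem is well posed, as the coefficients are smooth \cite[Chapters 4 and 5]{EK}.

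Finally, $\sigma_\epsilon$ is finite by ellipticity. It is an almost surely continuous functional of the path for all but countably many $\epsilon$. Taking $\epsilon'<\epsilon$ proves the lemma.
\end{proof}

\subsection{Proof of Propositions \ref{p:excl} and \ref{p:main}}

\begin{proof}[Proof of Proposition \ref{p:excl}]
A subcommunity is again a model of the same kind, after discarding the states in which it has zero fitness and changing time by a constant factor. There are finitely many subcommunities and fewer than $n$ extinctions. So it suffices to assume that the columns are dependent, and to show that $\tau^N_{\rm e}=\min_i\tau_i^N$ satisfies
\begin{equation}\label{unif}
\PP_x(\tau^N_{\rm e}\le3)\ge c
\end{equation}
for all $N$ and all states $x$ of full support. For each fixed $N$ this is clear, so we take $N$ large.

\emph{States near $\Gamma$.} There are $\delta,c>0$ such that $\PP_x(\tau^N_{\rm e}\le2)\ge c$ for large $N$ whenever $\dist(x,\Gamma)\le\delta$. Otherwise this probability would tend to zero along a sequence of states converging to some $z\in\Gamma$. If $z$ has a zero coordinate, this contradicts Lemma \ref{l:abs}.

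If $z$ has full support, it is not a vertex. Choose a vertex, which has a zero coordinate. By Lemma \ref{l:abs}, it has a neighbourhood from which an extinction occurs within time $1$ with probability at least $\frac12$, for large $N$. By ellipticity, with positive probability $Z$ is in this neighbourhood at time $1$ and has stayed in a compact subset of the relative interior of $\Gamma$. Lemma \ref{l:int} again gives a contradiction.

\emph{States with a vulnerable species.} Given constants $l_0,l_1$, call species $i$ vulnerable if $Nx_i\le l_0$ and $g_i\le l_1$. In that case $u_e\ge q_ew_{ei}/l_1$ for every $e$. One event changes $u$ by $O(1/N)$, so there is $\theta>0$ such that $g_i\le2l_1$ during the next $\theta N$ events. With probability tending to one, these events take longer than $\theta/(2N)$.

During this time, while all species are present and $Nx_i\le l_0$, species $i$ gains individuals at rate at most $2l_0l_1N$ and loses them at rate at least $N/2$. Hence an extinction occurs within time $\theta/(2N)$ with probability bounded below.

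\emph{All other states.} Fix $y\in\Gamma$ and let $\mathsf h(l)=\sum_{j=1}^l1/j$. The jump rates give
\[
\cA\sum_iy_i\mathsf h(Nx_i)\ge N\Big(\sum_iy_ig_i\frac{Nx_i}{Nx_i+1}-1\Big).
\]
When $\dist(x,\Gamma)>\delta$, \eqref{hoffman} and \eqref{chi} give $\sum_iy_ig_i\ge1+c_\delta$ with $c_\delta>0$. Choose $l_0$ with $(1+c_\delta)l_0/(l_0+1)>1$, and let $l_1=4/\min\{y_i:y_i>0\}$.

If no species is vulnerable, then either $Nx_i>l_0$ for all $i$ in the support of $y$, or $y_ig_i>4$ for some $i$. In both cases the drift above is at least $cN$. The function itself lies in $[0,1+\log N]$. So within mean time $O(\log N/N)$ there is an extinction, or the process reaches a state of one of the first two kinds. This proves \eqref{unif}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:main}]
We first prove the following statement by induction on the dimension of the smallest face containing $z\in\Gamma$. For every sequence $X_0^N\to z$, we have $\tau_*<\infty$ almost surely and
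\begin{equation}\label{joint}
\big(X^N,(\tau^N_i)_i\big)\Rightarrow\big(Z,(\tau_i)_i\big)\quad\text{in }D([0,\infty),\Sigma)\times[0,\infty]^n .
\end{equation}
By Lemma \ref{l:abs} and the strong Markov property, we may assume that $X_0^N$ has the same support $S$ as $z$. If $z$ is a vertex, then $|x-z|\le C|\xi(x)|$ for $x$ supported in $S$, and \eqref{joint} follows from Lemma \ref{l:tube}.

Otherwise the columns in $S$ are dependent, so $\sigma^N_\epsilon\le\tau^N_*$. By Lemma \ref{l:int} and Proposition \ref{p:excl}, the time $\sigma=\lim_{\epsilon\downarrow0}\sigma_\epsilon$ satisfies $\PP(\sigma>t)\le Ce^{-ct}$. Thus $\sigma$ is finite and $Z_\sigma$ lies in a smaller face. Choose $\epsilon_N\downarrow0$ slowly enough that $\sigma^N=\sigma^N_{\epsilon_N}$ satisfies
\[
(X^N_{\cdot\wedge\sigma^N},\sigma^N,X^N_{\sigma^N})\Rightarrow(Z_{\cdot\wedge\sigma},\sigma,Z_\sigma).
\]
No species of $S$ dies out before $\sigma^N$. By Skorokhod's representation, we may take this convergence to be almost sure. The induction hypothesis holds for every convergent sequence of starting points. It therefore gives convergence of the conditional law of the path and extinction times after $\sigma^N$. Concatenating the two pieces proves \eqref{joint}, and $\tau_*<\infty$.

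If $x$ has positive coordinates, apply \eqref{joint} from the time $t_N$ of Proposition \ref{p:ode}. In either case, Skorokhod's representation and the continuity of $Z$ give a coupling for which (a) holds on bounded intervals and $\tau_i^N\to\tau_i$ for all $i$.

For a large fixed $t_1$, with probability close to one for large $N$, the point $Z_{t_1}$ is a vertex, and $X^N_{t_1}$ is close to it and has the same support. Lemma \ref{l:tube}, with $R$ small and fixed, then extends (a) up to time $T_N$.

Next, $\tau^N_*=\min_B\max_{i\notin B}\tau_i^N$, where $B$ ranges over the sets of species with independent columns, and the same formula holds for $\tau_*$. So $\tau^N_*\to\tau_*$ in probability, and Proposition \ref{p:excl} gives convergence in $L^p$. If the columns are dependent, then $\min_i\tau_i^N\le\tau^N_*$, and the same argument applies. This proves (b).

Finally, Proposition \ref{p:ode} and Lemma \ref{l:abs} show that, with probability tending to one, before time $t_0$ the process reaches a state with no inferior species and $|\xi|\le CN^{-1/2}$. Apply Lemma \ref{l:tube} with $T=N^p$ and $R$ a large multiple of $\sqrt{\log N/N}$. With \eqref{hoffman}, this proves (c).
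\end{proof}

\subsection{Proof of Proposition \ref{p:rate}}

We may assume that the columns are dependent, since otherwise $\tau^N_*=0$ and $\Gamma$ is a single point of full support. By genericity, the support of every $z\in\Gamma$ spans the column space, so $G$ has rank $r$ throughout $\Gamma$. This has three consequences.
\begin{itemize}
\item The coefficients \eqref{coef} are smooth up to the boundary of $\Gamma$.
\item The coordinates vanishing at a point of $\Gamma$ are independent on its affine hull. So $\Gamma$ is a compact manifold with corners, whose interior points have full support.
\item Equations \eqref{Phi} define smooth functions $\Phi$ and $\nu$ on the union of the interior of $\Sigma$ and a neighbourhood of $\Gamma$. The map $\Phi$ preserves supports. The identities $b\cdot\nabla\Phi=0$ and \eqref{BL} extend by continuity.
\end{itemize}

\emph{Regularity of the limiting probability.} We use the following result of Epstein and Mazzeo \cite[Sections 1.1 and 1.4 and Chapter 12 of the arXiv version]{EM}. Let $L$ be an operator with smooth coefficients on a compact manifold with corners, elliptic in the interior. Suppose that near each boundary point, in coordinates $x_i\ge0$ and $y_l$, it has the form
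\[
\sum_i\alpha_{ii}x_i\partial_{x_i}^2+\sum_{i\ne j}\alpha_{ij}x_ix_j\partial_{x_i}\partial_{x_j}
+\sum_{i,l}\alpha'_{il}x_i\partial_{x_i}\partial_{y_l}+\sum_{l,l'}\alpha''_{ll'}\partial_{y_l}\partial_{y_{l'}}+\mathcal V,
\]
with $\alpha_{ii}>0$, $\alpha''$ positive definite, and $\mathcal V$ a vector field with $\mathcal Vx_i\ge0$ on $\{x_i=0\}$. Then, for every $j\ge0$ and $0<\gamma<1$, $L$ has compact resolvent on the H\"older space $C^{j,\gamma}_{\rm WF}$. This space contains $C^\infty$ and embeds continuously in $C^j$.

Our operator has this form by \eqref{coef}, because $\beta_i$ is a smooth multiple of $z_i$. Fix $B$ and let $h(z)=\PP_z(\operatorname{supp}Z_{\tau_*}=B)$. Choose a smooth function $\phi$ that agrees with $h$ at the vertices. For small $\mu>0$, It\^o's formula gives
\[
\mu(\mu-L)^{-1}\phi(z)=\EE_z\int_0^\infty\mu e^{-\mu t}\phi(Z_t)\,dt,
\]
which tends to $h(z)$ as $\mu\downarrow0$. The left side is a meromorphic function of $\mu$ with values in $C^j(\Gamma)$. Pointwise convergence rules out a pole at zero. Hence the convergence holds in every $C^j$, so $h$ is smooth and $Lh=0$.

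\emph{Localisation.} For small fixed $R$ and $\varepsilon'$ let
\[
\mathcal K=\{|\xi|\le R\}\cup\{\min_ix_i\ge\varepsilon'\},
\]
and let $\zeta$ be the minimum of $\tau^N_*$ and the exit time from $\mathcal K$. By \eqref{chi}, the solutions of the ODE started in $\{\min_ix_i\ge\varepsilon\}$ enter $\{|\xi|\le R/4\}$ within a bounded time. During this time their coordinates exceed $2\varepsilon'$, if $\varepsilon'$ is small. The mean square estimate in the law of large numbers \cite{Ku} shows that $X^N_{\cdot/N}$ follows them within any fixed distance with probability $1-O(1/N)$. Lemma \ref{l:tube} with $T=N$ and Proposition \ref{p:excl} then give
\begin{equation}\label{loc}
\PP_x(X^N_\zeta\notin\mathcal K)\le C/N,\qquad\EE_x\zeta\le C .
\end{equation}
This step does not use genericity.

The function $V(x)=V_{\Phi(x)}(x)=\sqrt q\cdot\nu(x)$ is smooth near $\mathcal K$. It satisfies $b\cdot\nabla V=-\chi$, because $\Phi$ is constant along the flow. Hence $\cA V\le C-cN|\xi|^2$ on $\mathcal K$, and
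\begin{equation}\label{occ}
\EE_x\int_0^\zeta|\xi(X^N_t)|^2\,dt\le C/N .
\end{equation}

\emph{A perturbed test function.} Let $f=h\circ\Phi$. Then $b\cdot\nabla f=0$, and $\cB f$ vanishes on $\Gamma$ by \eqref{BL}. Write $x_i=\Phi_ie^{-a_i\cdot\nu}$ and expand in $\nu$. Since $\xi=-G(\Phi)\nu+O(|\nu|^2)$ and $|\nu|\le C|\xi|$, we obtain on $\mathcal K$
\[
\cB f(x)=\xi\cdot\omega(\Phi(x))+O(|\xi|^2),
\]
where $\omega$ is a smooth function on $\Gamma$ with values in the span of the $a_i$. Put $f_1=\xi\cdot(G^+\omega)\circ\Phi$. By \eqref{glin}, $(b\cdot\nabla)\xi=-G(\Phi)\xi+O(|\xi|^2)$. Therefore $b\cdot\nabla f_1=-\cB f+O(|\xi|^2)$, and \eqref{taylor} gives
\[
|\cA(f+f_1/N)|\le C(|\xi|^2+1/N)\quad\text{on }\mathcal K .
\]
By Dynkin's formula, \eqref{loc} and \eqref{occ}, we have $|\EE_xf(X^N_\zeta)-f(x)|\le C/N$.

If $X^N_\zeta\in\mathcal K$, then $\zeta=\tau^N_*$, and $\Phi(X^N_\zeta)$ is a vertex with the same support as $X^N_\zeta$. On this event $f(X^N_\zeta)$ is the indicator that the support is $B$. Together with \eqref{loc}, this proves the proposition. \qed

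\subsection{Proof of Propositions \ref{p:gen} and \ref{p:three}}

\begin{proof}[Proof of Proposition \ref{p:gen}]
Here $a_n=\sqrt q$, and $G\sqrt q=\sqrt q$ on $\Gamma$. So $K_{nj}=\sqrt q\cdot a_j=1$ for all $j$. Also $\sum_jz_jK_{jj}=\operatorname{rank}G$. With $m=z_n$, formula \eqref{coef} gives
\[
A_{nn}=m(1-m),\qquad\beta_n=(\operatorname{rank}G-1)\,m .
\]
If $m<1$, then $q$ is a combination of the other columns present, so $\operatorname{rank}G=r$. This gives the stochastic differential equation, and $(1-m_t)^r$ is a bounded martingale. When $0<m<1$ the columns present are dependent, so $m\in\{0,1\}$ at time $\tau_*$. Optional stopping and Proposition \ref{p:main}(b) finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:three}]
The tangent vector to $\Gamma$ is $v=(-\frac12,-\frac12,1)$, so $A=vv^t/\sum_i(v_i^2/z_i)$. Moreover, $\det G$ is a constant multiple of $4z_1z_2+m(z_1+z_2)=\varrho-m$. This gives \eqref{L3}. The function $p_q$ satisfies $Lp_q=0$, $p_q(0)=1$ and $p_q(\bar m)=0$.

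(a) Any two columns are independent, so $\tau^N_*$ is the first extinction time. For $q\ne\frac12$ the model is generic, and Proposition \ref{p:rate} applies.

Let $q=\frac12$ and $d=x_1-x_2$, so that $|\xi|=|d|$. Define $\mathcal K$ and $\zeta$ as before, with $R$ small, so that \eqref{loc} holds. A direct calculation gives $b\cdot\nabla(d^2/2-m)=-d^2$, so \eqref{occ} also holds. Consider
\[
f=(1-m^*)^2=\frac{4x_1x_2}{(m+2\sqrt{x_1x_2})^2}.
\]
On $\mathcal K$ it equals $1$ when $m=0$, and $0$ when $x_1x_2=0$. By Dynkin's formula it is enough to show that
\begin{equation}\label{half}
|\cA f|\le C(d^2+1/N)
\end{equation}
at states of $\mathcal K$ with full support.

We have $b\cdot\nabla f=0$. The function $\cB f$ is symmetric in $(x_1,x_2)$ and vanishes when $d=0$. On $\mathcal K\cap\{m\le\frac34\}$ the function $f$ is smooth, and \eqref{half} follows from \eqref{taylor}.

For $m\ge\frac34$, rationalising the denominator gives
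\[
f=x_1x_2\phi_0+(x_1x_2)^{3/2}\phi_1,
\]
with $\phi_0,\phi_1$ smooth functions of $(x_1,x_2)$. In these coordinates, the coefficients of $\partial_1^2$, $\partial_2^2$ and $\partial_1\partial_2$ in $\cB$ are smooth multiples of $x_1$, $x_2$ and $x_1x_2$ respectively. Thus $\cB f/\sqrt{x_1x_2}$ is a smooth symmetric function of $(\sqrt{x_1},\sqrt{x_2})$ that vanishes on the diagonal. It follows that
\[
|\cB f|\le C\sqrt{x_1x_2}\,(\sqrt{x_1}-\sqrt{x_2})^2\le Cd^2 .
\]

It remains to bound the third order remainder. At fraction $t$ of a jump, the $i$th coordinate lies between $(1-t)x_i$ and $2x_i$, and $(1-t)^2(1-t)^{-3/2}$ is integrable on $[0,1]$. Jumps changing $x_i$ occur at rate $O(N^2x_i)$. The integral form of Taylor's formula therefore bounds the remainder by
\[
\frac CN\big(1+x_1^{-1/2}x_2^{3/2}+x_2^{-1/2}x_1^{3/2}\big)
\le C\Big(\frac1N+\frac{|d|^{3/2}}{\sqrt N}\Big)\le C\Big(\frac1N+d^2\Big).
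\]
Here we used $x_1,x_2\ge1/N$ and $|x_1-x_2|=|d|$. This proves \eqref{half}.

(b) The stated expression, as a function $U$ of $m^*$, vanishes at $0$ and $1$ and solves $m(1-m)U''+mU'=-1$. It is thus the mean exit time of $Z$. Proposition \ref{p:main}(b) gives the convergence.

(c) For $q=\frac12$ this is Proposition \ref{p:gen}. By symmetry, let $a=2q-1>0$. By Proposition \ref{p:main}, with probability tending to $p_q(m^*)$ the generalist is lost first. With probability tending to $1-p_q(m^*)$ species $2$ is lost first, at a state with $x_1\to a$.

In the latter case $Nx_1$ continues as a birth and death chain. The ratio of its downward rate to its upward rate is
\[
\vartheta(x_1)=\frac{g_3}{g_1}=\frac{1-ax_1}{(1+a)(1-x_1)} .
\]
Put $\pi_j=\prod_{l=1}^j\vartheta(l/N)$. Starting from $j_0$, the generalist fixes with probability
\[
\sum_{j=j_0}^{N-1}\pi_j\Big/\sum_{j=0}^{N-1}\pi_j .
\]
The sequence $\pi_j$ starts at $1$, decreases while $j<aN$, and increases afterwards. If $j_0/N\to a$, then $\pi_{j_0}$ is exponentially small. Furthermore,
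\[
\frac1N\log\pi_{N-1}\to\int_0^1\log\vartheta(y)\,dy=-\frac{I(a)}a .
\]
Hence the probability tends to $1$ if $I(a)<0$, and to $0$ if $I(a)>0$. The function $I$ is strictly convex, with $I(0)=0$, $I'(0)=-1$ and $I(1-)=\log2$. So it has exactly one zero $a_*$ in $(0,1)$, and is negative precisely on $(0,a_*)$.
\end{proof}

\end{document}
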